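\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}
\begin{frontmatter}
\title{On the limits of agent-independent scenario certificates in aggregative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For cooperative programs whose uncertain cost depends on the sum of $N$ decisions in $\R^n$, Pantazis, Fele and Margellos reduced the dimension in the scenario bound from $nN+1$ to $n+1$, and proposed extending this to aggregative games. We determine how far such an extension can go when each agent minimizes a convex private cost plus its own worst sampled bill. The price is affine in the aggregate, with a known positive definite slope and a random offset. The strategy sets are compact, convex and lie strictly on one side of a hyperplane through the origin. We prove that the unique equilibrium obeys the scenario bound with dimension $nN+1$ for the total bill, and with dimension $nN$ for the bill of one agent. For all $n,N\ge2$ we construct games showing that both bounds are asymptotically exact as the number of samples grows. We also show that, for $n,N\ge2$ and small $\epsilon,\beta$, the worst-case number of samples needed to certify violation level $\epsilon$ with confidence $1-\beta$ is
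\[
\Theta\Big(\frac{n\min\{N,\ln(1/\epsilon)\}+\ln(1/\beta)}{\epsilon}\Big),
\]
with universal constants. In these games, independence from the number of agents therefore costs a factor $\ln(1/\epsilon)$ in the dimension term, and this cost cannot be avoided.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\subsection{Background}
In charging and demand-response problems, many agents buy a resource at a price that depends on their total demand and on an uncertain external signal. The scenario approach \cite{CC06,CG08} protects a decision against $M$ observations of this signal, and bounds the probability that a new observation is worse. For a convex program in $\zeta$ variables with a unique solution, this violation probability exceeds $\epsilon$ with probability at most
\begin{equation}\label{eq:B}
\mathsf B_M(\zeta,\epsilon)=\sum_{j=0}^{\zeta-1}\binom Mj\epsilon^j(1-\epsilon)^{M-j}.
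\end{equation}
When $N$ agents with $n$ variables each minimize a common worst-case cost, this gives $\zeta=nN+1$. Pantazis, Fele and Margellos \cite[Thm.~3]{PFM} used the support rank of \cite{SFM} to show that $\zeta=n+1$ suffices if the uncertain part of the cost is the total bill. They close by proposing agent-independent guarantees for non-cooperative aggregative games.

We study the non-cooperative model in which every agent hedges its own bill, using the same observations as the others. Its solution is the sampled robust equilibrium of Paccagnan and Campi \cite{PC}, a data-driven version of the concept in \cite{AB}. Under a non-degeneracy assumption, \cite[Cor.~2]{PC} bounds the risk of an agent \emph{a priori} in terms of $nN+N$ variables. That paper leaves tight bounds on individual risk as an open problem.

\subsection{Questions addressed and main contributions}
There is good reason to expect an agent-independent bound. The event to be certified is a single half-space of $\R^n$, the agents interact only through an $n$-dimensional price, and the equilibrium minimizes a strongly convex potential. Moreover, at most $n$ samples determine a variational equilibrium when the uncertainty enters only through a shared constraint on the aggregate \cite[footnote~3]{PFM2}.

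We show that, for games with individually hedged bills, no bound of the form \eqref{eq:B} is agent independent once $n\ge2$. All our results concern the class of Assumption~\ref{ass}, in which the slope of the price is known and its offset is uncertain.
\begin{enumerate}
\item The bound \eqref{eq:B} holds with $\zeta=nN+1$ for the total bill and with $\zeta=nN$ for an individual bill, without any non-degeneracy assumption (Theorem~\ref{thm:upper}).
\item For all $n,N\ge2$, both bounds are exact in the worst case as $M\to\infty$ with $M\epsilon$ fixed (Theorem~\ref{thm:exact}). This is our main result. The bound that \cite{PFM} shows to be conservative for cooperating agents is thus the correct one for competing agents, down to its last term.
\item For $n,N\ge2$, $\epsilon\le2^{-14}$ and $\beta\le1/4$, we determine the number of samples needed, up to universal constants (Theorem~\ref{thm:order}). Its dimension term grows linearly in $N$ until $N$ is of order $\ln(1/\epsilon)$, and then stops growing.
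\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Solution & Certified quantity & Dimension & Result\\
\hline
Cooperative optimum & Total bill & at most $n+1$ & \cite[Thm.~3]{PFM}\\
Equilibrium & Individual cost & at most $nN+N$ & \cite[Cor.~2]{PC}\\
\hline
\textbf{Equilibrium} & \textbf{Individual bill} & \textbf{exactly} $nN$ & \textbf{Thms.~\ref{thm:upper}, \ref{thm:exact}}\\
\textbf{Equilibrium} & \textbf{Total bill} & \textbf{exactly} $nN+1$ & \textbf{Thms.~\ref{thm:upper}, \ref{thm:exact}}\\
\hline
\end{tabular}
\caption{The dimension entering \emph{a priori} certificates. The last two rows give the worst case under Assumption~\ref{ass} for $n,N\ge2$. The first two allow more general uncertain costs.}\label{tab}
\end{table}

Table~\ref{tab} compares these results with the closest earlier ones. Known tightness results for scenario bounds, from the fully supported programs of \cite{CG08} to the recent examples of \cite{Cal26b}, concern the violation of any of the uncertain constraints, in a space whose dimension grows with $\zeta$. Here the uncertainty may be two-dimensional, and only one scalar inequality is tested. The factor $\ln(1/\epsilon)$ is the familiar one from Vapnik--Chervonenkis theory \cite{BEHW}. It is known to be necessary for badly chosen consistent hypotheses \cite{AO}, and for all proper learners of certain classes \cite{BHMZ}, but those examples do not concern equilibria of convex games.

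Our construction uses two known ideas: representing the paths of a tree by geometric ranges, as in \cite{PTT}, and recovering a convex function from prescribed subgradients, as in \cite{Roc}. The new step is to make a market carry out an adaptive search of the tree.

Section~\ref{sec:game} introduces the game and proves the upper bounds. Section~\ref{sec:exact} constructs the extremal games. Section~\ref{sec:order} determines the number of samples, and Section~\ref{sec:end} concludes.

\subsection{Notation}
Agent $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i\in X_i\subset\R^n$, and $\sigma(x)=\sum_ix_i$. The multi-sample $\theta_1,\dots,\theta_M\in\R^n$ is drawn independently from a Borel probability measure $\Pb$, and $h(y)=\max_m\theta_m^Ty$. We write $\partial$ for the subdifferential, $N_X(x)$ for the normal cone, $|t|$ for the Euclidean norm and $[t]_1$ for the first coordinate. For a word $v$, its length is $|v|$, its prefix of length $k$ is $v|k$, and $vc$ is $v$ followed by the letter $c$.

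\section{Aggregative games with uncertainty in the price}\label{sec:game}
\subsection{Game setting}
The bill of agent $i$ is $g_i(x,\theta)=x_i^T(A\sigma(x)+\theta)$, and the total bill is $g=\sum_ig_i$. Given the decisions of the others, agent $i$ solves
\[
\min_{x_i\in X_i}\ f_i(x_i)+\max_{m}g_i(x,\theta_m).
\]
\begin{assumption}\label{ass}
\begin{enumerate}
\item The matrix $A$ is symmetric positive definite, and each $f_i:\R^n\to\R$ is convex.
\item The sets $X_i$ are non-empty, compact and convex. They lie in a common open half-space whose boundary contains the origin.
\end{enumerate}
\end{assumption}
The half-space condition holds if every agent must buy a positive total amount. It ensures that $x_i\ne0$ and $\sigma(x)\neq0$. These costs satisfy Assumption~3 of \cite{PFM}, with $f=\sum_if_i$ and a constant matrix $A(\theta)$.

A profile $x\in\prod_iX_i$ is a Nash equilibrium if and only if
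\begin{equation}\label{eq:NE}
0\in\partial f_i(x_i)+\partial h(x_i)+A(\sigma(x)+x_i)+N_{X_i}(x_i),\qquad i\in\mathcal N.
\end{equation}
Here $\partial h(x_i)$ is the convex hull of the samples that attain $h(x_i)$. Conditions \eqref{eq:NE} are also the optimality conditions of the strongly convex potential
\[
\tfrac12\sigma(x)^TA\sigma(x)+\sum_i\big(f_i(x_i)+h(x_i)+\tfrac12x_i^TAx_i\big).
\]
Hence there is a unique equilibrium $x^*$, and it depends continuously on the samples. Let $\sigma^*=\sigma(x^*)$.

\begin{definition}
The violation probabilities of the total bill and of the bill of agent $i$ are
\[
V=\Pb\{\theta:\theta^T\sigma^*>h(\sigma^*)\},\qquad V_i=\Pb\{\theta:\theta^Tx_i^*>h(x_i^*)\}.
\]
For given $n,N$, let $\Pi_M(\epsilon)$ be the supremum of $\Pb^M\{V>\epsilon\}$ over all games satisfying Assumption~\ref{ass} and all $\Pb$. Define $\Pi_M^{\rm ind}(\epsilon)$ in the same way with $V_i$. By relabelling, it does not depend on $i$.
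\end{definition}
Thus $V$ is the probability that $g(x^*,\theta)>\max_mg(x^*,\theta_m)$, the quantity certified in \cite{PFM}. Likewise $V_i$ is the agent's risk of \cite{PC}, except that ties do not count as violations.

\subsection{Certificates for the equilibrium}
\begin{thm}\label{thm:upper}
For all $n,N,M\ge1$ and $\epsilon\in(0,1)$,
\[
\Pi_M(\epsilon)\le\mathsf B_M(nN+1,\epsilon),\qquad \Pi^{\rm ind}_M(\epsilon)\le\mathsf B_M(nN,\epsilon).
\]
\end{thm}
The proof counts active samples and then applies the padding and moment argument of \cite{CG08,Cal10}; see \cite{Cal26a} for a general form. A count alone does not imply \eqref{eq:B} in degenerate problems \cite{Cal26b}, so we finish by smoothing the distribution.

\begin{proof}
Let $\zeta=nN+1$. We may assume $M\ge\zeta$, since otherwise the bound equals one. Suppose first that $\Pb$ has a density. Call a sample \emph{active} if it attains $h(y)$ for some $y$ in the list $x_1^*,\dots,x_N^*,\sigma^*$.

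Almost surely no affine hyperplane contains $n+1$ samples, so at most $nN$ samples are active for the agents. Suppose that two further samples $\theta_m,\theta_{m'}$ are active for $\sigma^*$. By \eqref{eq:NE}, deleting both preserves $x^*$. Then $\theta_m-\theta_{m'}$ is orthogonal to a non-zero vector determined by the other samples, which has probability zero. So at most $\zeta$ samples are active.

Give the samples independent uniform marks in $[0,1]$. Let $T^*$ be the set of active indices, completed to size $\zeta$ by the inactive indices with the largest marks. Fix an index set $T$ of size $\zeta$, and compute the equilibrium, the list and the function $h_T$ from $T$ alone. By \eqref{eq:NE}, up to a null event, $T^*=T$ if and only if every sample outside $T$
\begin{itemize}
\item satisfies $\theta^Ty<h_T(y)$ for all $y$ in the list, and
\item has a smaller mark than every inactive member of $T$.
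\end{itemize}
Let $Q$ be the probability, given the marked samples in $T$, that a new marked sample fails these conditions. Summing over $T$ gives
\[
\binom M\zeta\,\mathbb E(1-Q)^{M-\zeta}=1\qquad\text{for all }M\ge\zeta .
\]
These moments identify the density of $Q$ as $\zeta q^{\zeta-1}$ on $[0,1]$. Since $V\le Q$ when $T^*=T$,
\[
\Pb^M\{V>\epsilon\}\le\binom M\zeta\int_\epsilon^1\zeta q^{\zeta-1}(1-q)^{M-\zeta}\,dq=\mathsf B_M(\zeta,\epsilon).
\]

For general $\Pb$, add independent Gaussian vectors with covariance $j^{-2}I$ to the samples and to the test point, and let $V^{(j)}$ be the resulting violation probability. The equilibria and the thresholds converge as $j\to\infty$. Violation is a strict inequality, so Fatou's lemma gives $\liminf_jV^{(j)}\ge V$. A second use of Fatou's lemma transfers the bound to $V$.

For $V_i$, omit $\sigma^*$ from the list and take $\zeta=nN$.
\end{proof}

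\begin{cor}\label{cor:upper}
Let $\beta\in(0,1)$. Both $\Pi_M(\epsilon)$ and $\Pi_M^{\rm ind}(\epsilon)$ are at most $\beta$ if
\[
M\ge\frac2\epsilon\Big(nN\ln2+\ln\frac1\beta\Big)\quad\text{or}\quad
M\ge\max\Big\{\frac4\epsilon\log_2\frac2\beta,\ \frac{8(n+1)}\epsilon\log_2\frac{13}\epsilon\Big\}.
\]
\end{cor}
\begin{proof}
The first condition suffices because $\mathsf B_M(nN+1,\epsilon)\le2^{nN}(1-\epsilon/2)^M$. Open half-spaces in $\R^n$ have VC dimension $n+1$. Under the second condition, \cite[Thm.~2.1]{BEHW} therefore shows that, with probability at least $1-\beta$, every open half-space containing no sample has mass at most $\epsilon$. The sets defining $V$ and $V_i$ are such half-spaces.
\end{proof}

\section{Games that attain the agent-dependent bound}\label{sec:exact}
We arrange the possible scenarios in a tree. A walk starts at the root and moves, at each level, to the first child that occurs in the multi-sample. Each step skips unseen scenarios of total mass about $1/M$. Every agent will perform $n$ steps, and pass the outcome to the later agents through a small change in its demand, and hence in the price. The threshold $h(\sigma^*)$ supplies one more step. All the skipped scenarios will lie in the half-space that defines $V$.

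\subsection{A tree of scenarios}\label{sec:tree}
Fix $n,N,K\ge2$ and let $D=nN$. The nodes of the tree are the words of length at most $D$ over $\{1,\dots,K\}$. Leaves are denoted by $\omega$. Agent $i$ is assigned the levels
\[
I_i=\{n(i-1)+1,\dots,ni\},\qquad\text{and we put }I_i'=I_i\setminus\{ni\},\quad D_i=ni .
\]
For a small $\delta>0$ define
\[
\rho_k=(20nK)^{-k},\qquad E_k=\delta^{4^k},\qquad \Lambda_k=E_k^{2/3},\qquad\kappa_k=E_k^2 .
\]
In Sections~\ref{sec:tree} and~\ref{sec:price}, all limits are for $\delta\to0$ with the other parameters fixed. Order symbols applied to affine functions refer to their coefficients. Only finitely many inequalities are needed, so one small $\delta$ will satisfy all of them. Writing $a\gg b$ for $b=o(a)$, we have
\begin{equation}\label{eq:scales}
E_k\gg\Lambda_k^2\gg\kappa_k\gg E_{k+1},\qquad \Lambda_D\gg E_D/E_{D-1},\qquad E_D\Lambda_D\gg\kappa_D .
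\end{equation}

\paragraph{Scenarios}
We identify $\theta\in\R^n$ with the affine function $t\mapsto\theta^T(1,t)$ on $\R^{n-1}$. For $k=n(i-1)+j\in I_i$, let $e_k$ be the $\min\{j,n-1\}$-th coordinate vector of $\R^{n-1}$ if $i<N$, and the negative of this vector if $i=N$. For a word $v$ of length $1\le k<D$, set
\begin{gather*}
s_v=-\sum_{l\le k}\rho_lv_le_l,\qquad \phi_v(t)=\frac{e_k^T(s_v-t)}{\rho_k}-\frac14,\\
L_v(t)=\sum_{l\le k}\kappa_l\big(|t|^2-|t-s_{v|l}|^2\big).
\end{gather*}
These functions are affine, and $\phi_{uc}-\phi_{uc'}=c'-c$. Let $L_\emptyset=0$. For $|v|=D$, an affine function $\phi_v$ with bounded coefficients is defined in \eqref{eq:pencil} below. The scenarios are the constant function $-1$ and, for $1\le c\le K$,
\[
\ell_{uc}=L_u+E_{|u|+1}\phi_{uc}\quad(|u|<D),\qquad \ell'_{uc}=L_u-\kappa_Dc\quad(|u|=D-1).
\]
We call $u$ the \emph{parent} of these scenarios. The scenarios \emph{skipped} by $\omega$ up to level $q$ are
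\[
\mathcal S_q(\omega)=\{\ell_{(\omega|k-1)c}:\ k\le q,\ c<\omega_k\}.
\]

\paragraph{Limiting positions}
Fix $\omega$. Let $t_i^0$ be the unique common zero of the $n-1$ functions $\phi_{\omega|k}$, $k\in I_i'$. It does not depend on $\delta$. For $k\le n(i-1)$ there is $k'\in I_i'$ with $e_{k'}=\pm e_k$, whence
\[
|e_k^T(s_{\omega|k}-t_i^0)|\le|s_{\omega|k}-s_{\omega|k'}|+\rho_{k'}/4\le(K+1)\sum_{l>k}\rho_l\le\rho_k/8 .
\]
Therefore
\begin{equation}\label{eq:F1}
-\tfrac38\le\phi_{\omega|k}(t_i^0)\le-\tfrac18\qquad(k\le n(i-1)).
\end{equation}
Let $H=5nK-\frac14$. For $i<N$, the equality $e_{ni}=e_{ni-1}$ gives
\begin{equation}\label{eq:F2}
\phi_{(\omega|ni-1)c}(t_i^0)=H-c>0 .
\end{equation}

For $i<N$ and $k\in I_i'$, the function $\phi_{\omega|k}$ is decreasing in the one coordinate on which it depends. It vanishes at $t_i^0$ and is negative at $t_N^0$. So every coordinate of $t_N^0-t_i^0$ is positive. Take $\bar w_N=1$ and $\bar w_i=\eta>0$ for $i<N$, and let $\bar t^0=\sum_i\bar w_it_i^0/\sum_i\bar w_i$. Every coordinate of $\bar t^0$ is smaller than that of $t_N^0$. For $k\in I_N'$, the function $\phi_{\omega|k}$ is increasing and vanishes at $t_N^0$. Together with \eqref{eq:F1}, this lets us fix $\eta$ so small that, for every leaf,
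\begin{equation}\label{eq:F3}
-\tfrac12<\phi_{\omega|k}(\bar t^0)<0\qquad(k<D).
\end{equation}

\paragraph{Decisions}
The intended decision of agent $i$ at the leaf $\omega$ is
\[
x_i(\omega)=w_i(\omega)\,(1,t_i(\omega)).
\]
Its first coordinate is
\begin{equation}\label{eq:w}
w_i(\omega)=\bar w_i+\sum_{k=1}^D\chi_{ik}\Lambda_k\omega_k,\qquad
\chi_{ik}=\begin{cases}1,&k\in I_i,\\-1/(2N),&k\le D_i,\ k\notin I_i,\\0,&k>D_i,\end{cases}
\end{equation}
which is positive for small $\delta$. The point $t_i(\omega)$ solves
\begin{equation}\label{eq:t}
\ell_{\omega|k}(t)=\ell_{\omega|ni}(t),\qquad k\in I_i' .
\end{equation}
After division by $E_k$, the $k$-th equation differs from $\phi_{\omega|k}(t)=0$ by an affine function of size $o(1)$. So the solution is unique and tends to $t_i^0$. We write $\gamma_i(\omega)=\ell_{\omega|ni}(t_i(\omega))$.

For $i<N$ this involves only levels below $D$. It remains to define the last level. Put $u=\omega|D-1$, and let $\tilde t$ solve \eqref{eq:t} for $i=N$ with the right-hand side replaced by $L_u(t)$. Then $\tilde t\to t_N^0$. Write
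\[
W=\sum_iw_i(\omega)=W_u+\Lambda_D\omega_D,\qquad Z_u=\sum_{i<N}w_i(\omega)\,[\tilde t-t_i(\omega)]_1 .
\]
The quantities $\tilde t$, $W_u$ and $Z_u$ depend only on $u$, and the last two have positive limits. Define
\begin{equation}\label{eq:pencil}
\phi_{uc}(t)=(H-c)\Big(1-\frac{W_u+\Lambda_D(c+\frac12)}{Z_u}\,[\tilde t-t]_1\Big).
\end{equation}
Now \eqref{eq:t} defines $t_N(\omega)$ as well. Comparing the two linear systems gives $t_N-\tilde t=O(E_D/E_{D-1})=o(\Lambda_D)$. By \eqref{eq:F2} and \eqref{eq:pencil}, for every agent,
\begin{equation}\label{eq:F4}
\phi_{(\omega|ni-1)c}(t_i(\omega))=H-c+o(1).
\end{equation}
The aggregate is $\sigma(x(\omega))=W(1,\bar t\,)$, where $\bar t=\sum_iw_it_i/W\to\bar t^0$. Since $[\tilde t-\bar t\,]_1=Z_u/W+o(\Lambda_D)$,
\begin{equation}\label{eq:F5}
\phi_{uc}(\bar t\,)=\Lambda_D\Big(\frac{H-c}{W}\big(\omega_D-c-\tfrac12\big)+o(1)\Big).
\end{equation}

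\begin{lemma}\label{lem:geometry}
For small $\delta$ and every leaf $\omega$, the following hold.
\begin{enumerate}
\item At $t_i(\omega)$, the scenarios in $\mathcal S_{ni}(\omega)$ exceed $\gamma_i(\omega)$, the scenarios $\ell_{\omega|k}$ with $k\in I_i$ equal it, and all others are smaller.
\item At $\bar t$, with $u=\omega|D-1$, every scenario in $\mathcal S_D(\omega)$ exceeds $\ell'_{u1}$, we have $\ell'_{u1}>\dots>\ell'_{uK}$, and all remaining scenarios are smaller than $\ell'_{uK}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $(q,t,t^0)=(ni,t_i,t_i^0)$ for part 1 and $(D,\bar t,\bar t^0)$ for part 2, and let $u=\omega|q-1$. In both cases $-\frac12<\phi_{\omega|k}(t^0)\le0$ for all $k<q$. The scenario $-1$ is the smallest, because all others are $o(1)$. Let $\ell$ be another scenario, with parent $v$. There are three cases.

(a) \emph{$v$ is a proper prefix of $u$.} Then $\ell=\ell_{(\omega|k-1)c}$ with $k<q$, and
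\[
(\ell-L_u)(t)=E_k\big(\omega_k-c+\phi_{\omega|k}(t^0)+o(1)\big).
\]
The leading coefficient is positive if $c<\omega_k$. Otherwise it is negative, unless $c=\omega_k$ and $\phi_{\omega|k}(t^0)=0$.

(b) \emph{$v$ and $u$ first differ at position $k<q$.} Put $m=\omega_k-v_k\neq0$ and $z=\phi_{\omega|k}(t^0)+\frac14$, so that $|z|\le\frac14$. Then
\begin{align*}
(\ell-L_u)(t)&=\kappa_k\big(|t^0-s_{\omega|k}|^2-|t^0-s_{v|k}|^2+o(1)\big)\\
&=-\kappa_k\big(\rho_k^2\,m(m+2z)+o(1)\big),
\end{align*}
and $m(m+2z)\ge\frac12$.

(c) \emph{$u$ is a prefix of $v$, possibly equal to it.} Then either $\ell=\ell_{uc}=L_u+E_q\phi_{uc}$, or $\ell-L_u=O(\kappa_q)$.

For part 1, \eqref{eq:F4} gives $\gamma_i-L_u(t)=E_q(H-\omega_q+o(1))$. This is negligible against the non-zero leading terms in (a) and (b). The exception in (a) occurs exactly for $\ell_{\omega|k}$ with $k\in I_i'$, and these equal $\gamma_i$ by \eqref{eq:t}. Case (c) follows from \eqref{eq:F4} and $\kappa_q=o(E_q)$.

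For part 2, \eqref{eq:F3} excludes the exception in (a). The leading terms in (a) and (b) dominate $K\kappa_D$. So does $E_D\phi_{uc}(\bar t\,)$, by \eqref{eq:scales} and \eqref{eq:F5}, and it is positive exactly when $c<\omega_D$. The only scenarios left are the $\ell'_{uc}=L_u-\kappa_Dc$.
\end{proof}

\subsection{Steering the agents through the price}\label{sec:price}
We now find private costs for which the profiles $x(\omega)$ are equilibria. We state the next lemma generally, because it is used again in Section~\ref{sec:order}. Two leaves \emph{split at $k$} if $k$ is the first position at which they differ.

\begin{lemma}\label{lem:price}
Let $D\ge1$ be arbitrary, let $D_i\le D$, and let the possibly empty sets $I_i\subseteq\{1,\dots,D_i\}$, $i\in\mathcal N$, partition $\{1,\dots,D\}$. Let $x_i(\omega),p_i(\omega)\in\R^d$ and $G_i(\omega)\in\R$ depend only on $\omega|D_i$ and $\delta$. Suppose that the first coordinate of $x_i(\omega)$ has the form \eqref{eq:w}. Put
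\[
\Gamma_i(\omega,\omega')=(p_i(\omega')-p_i(\omega))^Tx_i(\omega)-G_i(\omega)+G_i(\omega').
\]
Suppose that, whenever $\omega,\omega'$ split at $k\le D_i$, the ratio $\Gamma_i/\Lambda_k^2$ tends to $+\infty$ if $k\in I_i$ and to $0$ otherwise. Then for small $\delta$ there are a diagonal positive definite $A$ and convex piecewise affine functions $f_i$ such that
\begin{equation}\label{eq:sub}
-p_i(\omega)-A\big(\sigma(x(\omega))+x_i(\omega)\big)\in\partial f_i(x_i(\omega))\qquad\text{for all }i,\omega .
\end{equation}
\end{lemma}
\begin{proof}
Start with $A=\mathrm{diag}(1,0,\dots,0)$. Fix $i$ and write $y(\omega)=A(\sigma(x(\omega))+x_i(\omega))$. Its first coordinate is $\pi_D(\omega)$, where
\[
\pi_l(\omega)=\bar w_i+\sum_j\bar w_j+\sum_{k\le l}a_k\Lambda_k\omega_k,\qquad a_k=\chi_{ik}+\sum_j\chi_{jk}.
\]
One of the $N+1$ terms of $a_k$ equals $1$ and the others are at least $-1/(2N)$, so $a_k\ge\frac12$. Put $\bar\pi_l=(\pi_{l-1}+\pi_l)/2$ and $R(\omega)=\sum_l\chi_{il}\Lambda_l\omega_l\bar\pi_l(\omega)$. Note that $R$ depends only on $\omega|D_i$. Define
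\[
f_i(x)=\max_{\omega'}\big\{-G_i(\omega')-R(\omega')-p_i(\omega')^Tx-y(\omega')^T(x-x_i(\omega'))\big\}.
\]
For \eqref{eq:sub} it suffices that the term indexed by $\omega$ is maximal at $x=x_i(\omega)$. At that point it exceeds the term indexed by $\omega'$ by
\begin{equation}\label{eq:margin}
\Gamma_i(\omega,\omega')+\big[y(\omega')^T(x_i(\omega)-x_i(\omega'))-R(\omega)+R(\omega')\big].
\end{equation}
This is zero if $\omega|D_i=\omega'|D_i$. If the leaves split at $k\le D_i$, the square bracket equals
\[
\sum_{l\ge k}\chi_{il}\Lambda_l\big(\pi_D(\omega')(\omega_l-\omega_l')-\omega_l\bar\pi_l(\omega)+\omega_l'\bar\pi_l(\omega')\big).
\]
A summand is unchanged if we subtract the common value $\pi_{k-1}(\omega)=\pi_{k-1}(\omega')$ from its three prices, which then become $O(\Lambda_k)$. So the summands with $l>k$ are $o(\Lambda_k^2)$, and the bracket equals
\[
-\tfrac12\chi_{ik}a_k\Lambda_k^2(\omega_k-\omega_k')^2+o(\Lambda_k^2).
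\]
If $k\in I_i$, then $\Gamma_i$ is positive and dominates the bracket. If $k\notin I_i$, then $\chi_{ik}<0$, so the bracket is positive and dominates $\Gamma_i$. In both cases \eqref{eq:margin} is positive for small $\delta$.

Fix such a $\delta$. Replace the zero diagonal entries of $A$ by a small positive number, updating $y$ and $f_i$ but keeping $R$. The finitely many positive values of \eqref{eq:margin} stay positive. The zero values stay zero, since for them $x_i(\omega)=x_i(\omega')$.
\end{proof}

We return to the setting of Section~\ref{sec:tree}. For $k\in I_i$, let $k^+$ be the cyclic successor of $k$ in $I_i$, and set
\begin{equation}\label{eq:p}
\mu_k(\omega)=\frac1n-\rho_k\omega_k+\rho_{k^+}\omega_{k^+},\qquad p_i(\omega)=\sum_{k\in I_i}\mu_k(\omega)\,\ell_{\omega|k}.
\end{equation}
The coefficients $\mu_k$, $k\in I_i$, are positive and sum to one.

\begin{lemma}\label{lem:mult}
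There are numbers $G_i(\omega)$ with which $x_i(\omega)$ and $p_i(\omega)$ satisfy the hypotheses of Lemma~\ref{lem:price}.
\end{lemma}
\begin{proof}
Let $\nu_k=1/n$ for $k\in I_i'$, and $\nu_k=1/n+\rho_{k^+}\omega_{k^+}$ for $k=ni$. Then $\nu_k$ depends only on $\omega|k-1$, and $\mu_k=\nu_k-\rho_k\omega_k+r_k$ with $|r_k|\le\rho_k/40$. Define
\[
G_i(\omega)=\bar w_i\sum_{k\in I_i}E_k\big(\nu_k\omega_k-\tfrac12\rho_k\omega_k^2\big).
\]
All of $x_i,p_i,G_i$ depend only on $\omega|ni$. By \eqref{eq:t},
\[
(p_i(\omega')-p_i(\omega))^Tx_i(\omega)=w_i(\omega)\sum_{l\in I_i}\mu_l(\omega')\,(\ell_{\omega'|l}-\ell_{\omega|l})(t_i(\omega)).
\]
Let the leaves split at $k\le ni$, and put $m=\omega_k-\omega_k'$. The last factor is zero for $l<k$ and $O(\kappa_k)$ for $l>k$. For $l=k$ it is $E_k(m+o(1))$, where we use \eqref{eq:F4} if $k=D$.

If $k\notin I_i$, then $G_i=O(E_{k+1})$, so $\Gamma_i=O(\kappa_k)=o(\Lambda_k^2)$. If $k\in I_i$, then
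\[
\Gamma_i=\bar w_iE_k\big(\tfrac12\rho_km^2+r_k(\omega')m+o(1)\big)\ge\tfrac14\bar w_i\rho_kE_k\gg\Lambda_k^2 .\qedhere
\]
\end{proof}

Fix a small $\delta$ and take $A$ and $f_i$ from Lemma~\ref{lem:price}. Let $X_i$ be a box that contains all the $x_i(\omega)$ and on which the first coordinate is positive. This game, denoted by $\mathcal G(n,N,K)$, satisfies Assumption~\ref{ass}.

\subsection{The exact worst-case violation probability}
Call each family $\{\ell_{uc}\}_{c\le K}$ and each family $\{\ell'_{uc}\}_{c\le K}$ a \emph{group}. Let $\Pb$ give mass $\lambda_c$ to the $c$-th member of every group, and the remaining mass to the scenario $-1$.

A multi-sample defines a walk through $D+1$ distinct groups. At step $k\le D$ it visits $\{\ell_{(\omega|k-1)c}\}_c$, and at step $D+1$ it visits $\{\ell'_{(\omega|D-1)c}\}_c$. At each step, $\omega_k$ is the least $c$ whose scenario was sampled. If there is none, we put $\omega_k=K$ and say that the walk \emph{fails}.

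\begin{proposition}\label{prop}
In $\mathcal G(n,N,K)$, if the walk does not fail, then
\[
V_i=\sum_{k=1}^{ni}\sum_{c<\omega_k}\lambda_c,\qquad V=\sum_{k=1}^{D+1}\sum_{c<\omega_k}\lambda_c .
\]
Moreover, the sample counts in the visited groups have the same joint law as those in $D+1$ fixed distinct groups.
\end{proposition}
\begin{proof}
Let $\omega=(\omega_1,\dots,\omega_D)$. Every $\ell_{\omega|k}$ was sampled, and no member of $\mathcal S_D(\omega)$ was. Part 1 of Lemma~\ref{lem:geometry} and \eqref{eq:p} give $p_i(\omega)\in\partial h(x_i(\omega))$. By \eqref{eq:sub} and \eqref{eq:NE}, $x^*=x(\omega)$. The two formulas now follow from the two parts of Lemma~\ref{lem:geometry}.

A prescribed sequence of count vectors determines which groups are visited. Its probability does not depend on which distinct groups these are, because the law of the counts is invariant under permutations of the groups. This proves the last claim.
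\end{proof}

\begin{thm}\label{thm:exact}
For all $n,N\ge2$ and $z>0$,
\[
\lim_{M\to\infty}\Pi_M(z/M)=e^{-z}\sum_{j=0}^{nN}\frac{z^j}{j!},\qquad
\lim_{M\to\infty}\Pi^{\rm ind}_M(z/M)=e^{-z}\sum_{j=0}^{nN-1}\frac{z^j}{j!}.
\]
The limits are unchanged if $A$ is required to be diagonal, the $f_i$ to be piecewise affine, and the $X_i$ to be boxes.
\end{thm}
\begin{proof}
The right-hand sides are the limits of the bounds in Theorem~\ref{thm:upper}. For the lower bounds, use $\mathcal G(n,N,K)$ with $\lambda_c=1/(M\sqrt K)$, which is admissible for large $M$.

As $M\to\infty$, the counts of the scenarios in $D+1$ fixed groups converge to independent Poisson variables of mean $1/\sqrt K$. In this limit, the numbers of initial unsampled members of the groups are distributed as $\min\{K,\lfloor\sqrt KY_k\rfloor\}$, where $Y_1,\dots,Y_{D+1}$ are independent standard exponential variables. Failure corresponds to some $Y_k\ge\sqrt K$. Proposition~\ref{prop} gives
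\[
\liminf_{M\to\infty}\Pb^M\Big\{V>\frac zM\Big\}\ge\Pr\Big\{\sum_{k=1}^{D+1}Y_k>z+\frac{D+1}{\sqrt K}\Big\}-(D+1)e^{-\sqrt K}.
\]
As $K\to\infty$, the right-hand side tends to $e^{-z}\sum_{j\le D}z^j/j!$. The same argument applies to $V_N$, with a sum of $D$ terms.
\end{proof}

Consequently, neither dimension in Theorem~\ref{thm:upper} can be lowered, even by one. The restriction to $n,N\ge2$ is needed. If $N=1$, then $V=V_1$. If $n=1$, then all decisions have the same sign, and $V$ is the mass beyond one extreme sample.

\section{The number of samples needed for a certificate}\label{sec:order}
Theorem~\ref{thm:exact} keeps the population fixed while the violation level tends to zero. We now let all the parameters vary together. Let $M^*(\epsilon,\beta)$ be the least $M_0\ge1$ such that $\Pi_M(\epsilon)\le\beta$ for all $M\ge M_0$.

\begin{thm}\label{thm:order}
There are universal constants $c_1,c_2>0$ such that, for all $n,N\ge2$, $0<\epsilon\le2^{-14}$ and $0<\beta\le\frac14$,
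\[
c_1\le\frac{\epsilon\,M^*(\epsilon,\beta)}{n\min\{N,\ln(1/\epsilon)\}+\ln(1/\beta)}\le c_2 .
\]
The same holds when $\Pi_M$ is replaced by $\Pi_M^{\rm ind}$.
\end{thm}
A single tree has a number of scenarios exponential in $nN$, which is too many when $n$ is large. In that case we run order $n$ small trees in parallel.

\begin{proof}
Corollary~\ref{cor:upper} gives the upper bound. If every $X_i$ is the singleton $\{(1,0,\dots,0)\}$ and $\Pb$ is standard Gaussian, then $V=V_i$ exceeds $\epsilon$ with probability $(1-\epsilon)^M$. Hence $M^*\ge\ln(1/\beta)/(2\epsilon)$. Put
\[
N_0=\min\{N,\lfloor\tfrac17\log_2(1/\epsilon)\rfloor\},
\]
so that $N_0\ge2$ and $\epsilon\le2^{-7N_0}$. It remains to prove $M^*\ge nN_0/(48\epsilon)$.

In each case below we choose an integer $F\ge nN_0/6$ and set
\[
\lambda=2\epsilon/F,\qquad M=\lfloor F/(8\epsilon)\rfloor .
\]
The walks will inspect $F$ distinct scenarios of mass $\lambda$, whose counts have the law of the counts of $F$ fixed such scenarios. Outside an exceptional event of probability less than $\frac14$, both $V$ and one fixed $V_i$ will be at least $\lambda$ times the number of these scenarios that were not sampled.

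This suffices. Each inspected scenario is sampled with probability at most $M\lambda\le\frac14$. By Markov's inequality, more than $F/2$ of them are unsampled with probability at least $\frac12$. So $V,V_i>\epsilon$ with probability greater than $\frac14$, and $M^*\ge M+1\ge F/(8\epsilon)$.

\medskip
\emph{Case $n\in\{2,3\}$.} Use $\mathcal G(n,N_0,2)$ with $F=nN_0$, $\lambda_1=\lambda$ and $\lambda_2=32\epsilon$. There are fewer than $2^{F+1}$ groups, of total mass at most $33\epsilon\,2^{3N_0+1}<1$. Since $M\ge F/(16\epsilon)$, the walk fails with probability at most $(F+1)e^{-2F}<\frac14$. Proposition~\ref{prop} gives the required property for $V$ and $V_{N_0}$.

To reach $N$ agents, add $N-N_0$ agents whose only strategy is $x^\circ=(\xi,0,\dots,0)$, and subtract $(N-N_0)x_i^TAx^\circ$ from each original $f_i$. The equilibrium decisions of the original agents do not change. For small $\xi>0$, the strict inequalities in part 2 of Lemma~\ref{lem:geometry} persist at the new aggregate.

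\medskip
\emph{Case $n\ge4$: one block.} Take the construction of Section~\ref{sec:exact} in dimension two, with $N$ agents and $K=2$. Truncate the tree at depth $D_0=2(N_0-1)$. Call the agents $i<N_0$ \emph{readers}. They keep their $I_i$, $D_i$ and $G_i$, and we lift their vectors and the scenarios to $\R^3$:
\[
\hat x_i=w_i\,(1,t_i,\gamma_i),\qquad\hat p_i=(p_i,-1),\qquad\hat\ell_v=(\ell_v,-1).
\]
The lifting does not change $\Gamma_i$. Since $\hat\ell_v^T\hat x_i=w_i(\ell_v(t_i)-\gamma_i)$, the signs of these products are given by part 1 of Lemma~\ref{lem:geometry}.

Call the other agents \emph{followers}; there is at least one. For them take $I_i=\emptyset$, $D_i=D_0$, $\bar w_i=1$, $\hat p_i=0$ and $G_i=0$, so that $\Gamma_i=0$. The first coordinate of $\hat x_i(\omega)$ is given by \eqref{eq:w}. Choose their other two coordinates so that $\sum_i\hat x_i(\omega)$ is a positive multiple of $\hat x_{N_0-1}(\omega)$. Lemma~\ref{lem:price}, with depth $D_0$ and $d=3$, provides $\hat A$ and $\hat f_i$ satisfying \eqref{eq:sub}.

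\medskip
\emph{Case $n\ge4$: the game.} Let $r=\lfloor(n-1)/3\rfloor\ge n/6$ and $F=rD_0\ge nN_0/6$. A decision consists of $r$ blocks $x^{(1)},\dots,x^{(r)}\in\R^3$ and at least one further coordinate. Set
\[
A=\mathrm{diag}(\hat A,\dots,\hat A,I),\qquad f_i(x)=\sum_{j=1}^r\hat f_i(x^{(j)}).
\]
Choose $C>0$ larger than all the numbers $r\hat\ell_v^T\hat x_i(\omega)$. The set $X_i$ is defined by three requirements.
\begin{itemize}
\item Each block lies in a box that contains all the $\hat x_i(\omega)$ and has positive first coordinate.
\item For a reader, $\hat\ell_{u2}^Tx^{(j)}\le0$ for all $j$ and all $|u|<D_0$. Every $\hat x_i(\omega)$ satisfies this, since $\ell_{u2}$ is never skipped.
\item The last coordinate is fixed at $C$ for a follower and at $-NC$ for a reader. Any other coordinate outside the blocks is fixed at zero.
\end{itemize}
Assumption~\ref{ass} holds. For every $j$ and $|u|<D_0$, give mass $\lambda$ to the scenario $\theta_{j,u}$ that equals $r\hat\ell_{u1}$ in block $j$ and zero elsewhere. These have total mass at most $2^{D_0}\epsilon\le\frac12$. Divide the rest equally between $0$ and $\theta^\circ=(0,\dots,0,1)$. The exceptional event is that one of these two is not sampled. Its probability is at most $2(3/4)^M<\frac14$.

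In block $j$, walk from $u$ to $u1$ if $\theta_{j,u}$ was sampled, and to $u2$ otherwise. Let $\omega^j$ be the leaf reached. The $r$ walks inspect $F$ distinct scenarios, whose counts have the required law by the symmetry argument of Proposition~\ref{prop}.

\medskip
\emph{Case $n\ge4$: the equilibrium.} We claim that, outside the exceptional event, the equilibrium decision of agent $i$ has the blocks $\hat x_i(\omega^1),\dots,\hat x_i(\omega^r)$. Fixed coordinates impose no condition in \eqref{eq:NE}. By \eqref{eq:sub}, it therefore suffices to find a vector in $\partial h(x_i)+N_{X_i}(x_i)$ whose blocks are $\hat p_i(\omega^j)$.

For a follower, $\theta^\circ$ attains $h(x_i)$ and has zero blocks. For a reader, $h(x_i)=0$, and this value is attained by the sample $0$. Expand each $\hat p_i(\omega^j)$ by \eqref{eq:p}. A term whose word ends in $2$ is a positive multiple of the normal of an active constraint of $X_i$. A term whose word ends in $1$ is $\mu_k(\omega^j)/r$ times a sample that attains $h(x_i)$. The latter coefficients sum to at most one over all the blocks, and the remaining weight can be put on $0$. This proves the claim.

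The last coordinate of $\sigma^*$ is negative, and its $j$-th block is a positive multiple of $\hat x_{N_0-1}(\omega^j)$. So $h(\sigma^*)=0$. For both $\sigma^*$ and $x^*_{N_0-1}$, the scenarios with a positive inner product are exactly the inspected scenarios that were not sampled. This is the required property for $V$ and $V_{N_0-1}$.
\end{proof}

By Theorem~\ref{thm:order}, a sample size that works for every population must be at least of order $(n\ln(1/\epsilon)+\ln(1/\beta))/\epsilon$. This matches, up to constants, the sample size in Corollary~\ref{cor:upper} that certifies all profiles at once, whether or not they are equilibria. For the cooperative optimum, order $(n+\ln(1/\beta))/\epsilon$ samples suffice \cite{PFM}.

\section{Concluding remarks}\label{sec:end}
We have determined the worst-case \emph{a priori} certificates for aggregative games in which agents hedge their own bills against a shared sample of price offsets. For $n,N\ge2$, the exact dimension in the scenario bound is $nN+1$ for the total bill and $nN$ for an individual bill. Removing the dependence on $N$ costs a factor $\ln(1/\epsilon)$ in the dimension term.

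The lower bounds apply to every larger class of games, including those with an uncertain slope $A(\theta)$. The upper bounds were proved only for a known slope. Our examples use specially designed private costs, agents of unequal size, widely separated scales, and distributions that depend on the sample size. They leave room for better certificates in well-conditioned games, or in games with $f_i=0$ such as the demand-response model of \cite{PC}.

\end{document}
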